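# A SHORT PROOF AND A CORRECTION OF THE CONSISTENCY THEOREM FOR THE SIEVE ESTIMATOR OF AN ALMOST PERIODIC INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point process with intensity $\lambda_0(t)Y(t)$ is observed on $[0,T]$. The process $Y$ is $\varphi$-mixing, with means bounded away from zero and bounded second moments. The function $\lambda_0$ is a uniform limit of nonnegative continuous functions with periods from a given countable list. We give a short proof that Leśkow's sieve maximum likelihood estimator is consistent in the mean norm over $[0,T]$, for sieve size $T^\alpha$ with $0<\alpha<1/2$. Leśkow's theorem asserts, for $\alpha<1/4$, consistency in the mean norm over the whole half-line. We show that this is false for some lists of periods, and prove it for $\alpha<1/2$ under a growth and separation condition on the list. Every countable set of periods can be listed, with repetitions, so that the condition holds.

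**1. Introduction.** Let $\{N(t);\ t\geqslant 0\}$ be a point process on a filtered probability space, following Aalen's multiplicative model [1]. Its stochastic intensity is

$$\lambda_0(t)\,Y(t), \tag{1.1}$$

where $Y$ is nonnegative, predictable and observable, and $\lambda_0$ is an unknown nonnegative uniformly almost periodic (UAP) function. One trajectory is available on $[0,T]$. The error of an estimator can be measured by either of

$$\|f\|_T=T^{-1}\int_0^T|f(s)|\,ds,\qquad \|f\|=\lim_{S\to\infty}\|f\|_S. \tag{1.2}$$

Leśkow [9] applied Grenander's method of sieves [7] to this model. He maximized the likelihood over truncated trigonometric polynomials of degree $[T^\alpha]$ with periods among the first $[T]$ terms of a list $A_1,A_2,\ldots$ His main result, Theorem 2.1 of [9], states that under mixing and moment assumptions on $Y$, and for $0<\alpha<1/4$, the estimator satisfies $\|\hat\lambda_T-\lambda_0\|\to0$ in probability.

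*That statement is false as printed, so it cannot be proved in full.* Lemma 2.3 of [9] infers that $\|\hat\lambda_T-\lambda_0\|$ is small from the smallness of $\|\hat\lambda_T-\lambda_0\|_T$. However, a slightly wrong period can fit well on $[0,T]$ and drift out of phase later. We show that the likelihood can prefer such a period, even for a Poisson process whose true period is first on the list.

We therefore prove two corrected forms of the theorem, both for $0<\alpha<1/2$ and with no rate of mixing. The first is consistency in $\|\cdot\|_T$, which is what the estimates of [9] address; it needs no condition on the list. The second is the printed conclusion, under an additional condition (S) on the list. This condition covers finite lists, the integers and the rationals in their usual enumerations, and any countable set listed slowly enough. We do not claim that it is necessary.

The probabilistic part of the proof consists of two exponential moment bounds and Jensen's inequality over a finite set. It replaces the entropy functional, the variance calculations, the martingale law of large numbers, Burkholder's inequality and the Borel–Cantelli argument of [9]. No result of [9] is used.

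The devices themselves are known. Combining the square root of the likelihood ratio with bracketing is standard; see Wong and Shen [13]. The closest general result is that of van de Geer [6] for counting processes, and Yara and Terada [14] recently treated independent Poisson samples with covariates. Both rest on entropy conditions and uniform deviation inequalities. We use the more elementary finite-class argument, in the manner of Barron and Cover [2] and Zhang [15]. The averaging in Lemma 2.3 is Hoeffding's ([8], Section 5), and a related one-lag bound for $\varphi$-mixing events is given by Panraksa [11]. Separation of frequencies on the scale $1/T$ also appears, for periodogram estimators, in Shao and Lii [12] and in Chen, Lee and Negahban [5]. We know of no earlier correction or second proof of Leśkow's theorem.

Section 2 contains the consistency theorem and its proof. Section 3 contains the counterexample.

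**2. Consistency of the sieve estimator in point process models.** Let $T\geqslant3$, $n=[T]$ and $m=[T^\alpha]$, where $0<\alpha<1/2$. Integrals without limits are taken over $[0,T]$. The normalized log-likelihood is

$$L(\lambda,T)=T^{-1}\int Y(1-\lambda)\,ds+T^{-1}\int\log\lambda\,dN.$$

Fix positive numbers $A_1,A_2,\ldots$ Let $O(i,m)$ consist of the functions $\min(m,\max(m^{-1},W))$, where $W$ is a real trigonometric polynomial with frequencies $k/A_i$, $|k|\leqslant m$. The sieve $K_T$ consists of the members of $O(1,m)\cup\dots\cup O(n,m)$ that satisfy

$$m^{-1}\leqslant\lambda\leqslant m,\qquad|\lambda'|\leqslant m\lambda\quad\text{a.e.} \tag{2.1}$$

These are the properties (2.4) and (2.5) assumed in the theorem of [9]. The second does not follow from the definition of $O(i,m)$, so we impose it. As in [9], we suppose that $\lambda_0$ lies in the uniform closure $K$ of the union of all the sets $O(i,k)$.

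The estimator $\hat\lambda_T$ is any measurable maximizer of $L(\cdot,T)$ over $K_T$. One exists because $K_T$ is compact in the sup norm. Indeed, for fixed $i$ the Arzelà–Ascoli theorem gives uniformly convergent subsequences, and (2.1) passes to the limit. If the coefficients stay bounded, the limit is in $O(i,m)$. Otherwise it takes only the values $m^{-1}$ and $m$ off the zeros of a nonzero polynomial, and so it is one of these constants.

Recall that $Y$ is $\varphi$-mixing if $|P(B\mid\mathcal G_t)-P(B)|\leqslant\varphi(q)$ a.s. for all $t$ and all $B\in\sigma(Y(s);\,s\geqslant t+q)$, where $\mathcal G_t=\sigma(Y(s);\,s\leqslant t)$. We use the following conditions.

(A.1) $Y$ is $\varphi$-mixing and $\varphi(q)\to0$ as $q\to\infty$.

(A.2) $a=\inf_s\mathrm EY(s)>0$ and $b=\sup_s\mathrm EY^2(s)<\infty$.

(S) $A_i\leqslant i$ for all large $i$. Moreover, for each $\nu\in\bigcup_jA_j^{-1}\mathbb Z$ there is $c>0$ such that, for every $i$, the distance from $\nu$ to $A_i^{-1}\mathbb Z$ is either $0$ or at least $c/i$.

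The first two are implied by the assumptions of [9].

THEOREM 2.1. *Let* (A.1) *and* (A.2) *hold, let $\lambda_0\in K$, and let $0<\alpha<1/2$. Then, as $T\to\infty$:*

(i) *$\mathrm E\|\hat\lambda_T-\lambda_0\|_T\to0$ for every list of periods;*

(ii) *$\|\hat\lambda_T-\lambda_0\|\to0$ in probability if the list satisfies* (S).

Part (i) rests on the first two lemmas below. The third is deterministic and is needed only for (ii). The letter $C$ denotes constants depending only on $a$, $b$, $\varphi$ and $\sup\lambda_0$.

LEMMA 2.2. *There is a nonrandom finite set $\mathcal M$ of step functions, with $\log|\mathcal M|\leqslant Cm\log T$, such that each $\lambda\in K_T$ can be measurably assigned a $\mu\in\mathcal M$ satisfying $\lambda\leqslant\mu\leqslant\lambda+3/T$ on $[0,T]$.*

Proof. By (2.1), $|\lambda'|\leqslant m^2\leqslant T$. Put $t_j=j/T^2$ and

$$\mu=(\lceil T\lambda(t_j)\rceil+1)/T\quad\text{on }[t_j,t_{j+1}).$$

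The required inequalities follow. Let $\mathcal M$ be the set of functions so obtained.

For fixed $i$, the function $\mu$ is determined by which of the inequalities

$$W(t_j)>k/T,\qquad 0\leqslant j\leqslant T^3,\quad 0\leqslant k\leqslant mT,$$

hold. These are $H\leqslant T^6$ affine inequalities in the $d=2m+1$ coefficients of $W$. Now $H$ hyperplanes cut $\mathbb R^d$ into at most $\sum_{k\leqslant d}\binom Hk\leqslant(H+1)^d$ open cells ([10], Section 6.1). This also bounds the number of outcomes: choose a witness for each outcome, and raise the thresholds slightly so that the witnesses lie in distinct open cells. Hence $|\mathcal M|\leqslant T(T^6+1)^{2m+1}$. ∎

LEMMA 2.3. *Put $p=a^2/(3+3b)$ and fix $q>0$ with $\varphi(q)\leqslant p$. For every Borel function $g\colon[0,T]\to[0,1]$,*

$$\mathrm E\exp\Big\{q^{-1}\int g\,(p-Y)\,ds\Big\}\leqslant1.$$

Proof. Let $Z=\min(Y,1)$. Since $Y=Z\max(Y,1)$, the Cauchy–Schwarz inequality gives $a^2\leqslant(1+b)\,\mathrm EZ(s)$, that is, $\mathrm EZ(s)\geqslant3p$. Applying the mixing inequality to the events $\{Z(s)>y\}$ and integrating over $0<y<1$, we get $\mathrm E[Z(s)\mid\mathcal G_{s-q}]\geqslant2p$. (For $t<0$, $\mathcal G_t$ is trivial.) As $e^{-x}\leqslant1-x/2$ on $[0,1]$,

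$$\mathrm E\big[e^{g(s)(p-Z(s))}\mid\mathcal G_{s-q}\big]\leqslant e^{pg(s)}(1-pg(s))\leqslant1.$$

Extend $g$ by zero and put $S(u)=\sum_{k\geqslant0}g(u+kq)\,(p-Z(u+kq))$. Successive conditioning gives $\mathrm Ee^{S(u)}\leqslant1$. The exponent in the lemma is at most $q^{-1}\int_0^qS(u)\,du$, so Jensen's inequality in $u$ finishes the proof. ∎

For the next lemma put $e_\nu(s)=\exp(-2\pi\mathrm i\nu s)$. We use two classical facts about UAP functions ([3], Chapter I). First, the mean of $\lambda_0e_\nu$ over an interval tends to the Fourier coefficient $\gamma(\nu)$ as the length grows, uniformly in the position of the interval. Second, $\lambda_0$ is a uniform limit of trigonometric polynomials involving only frequencies with $\gamma(\nu)\neq0$.

LEMMA 2.4. *Assume* (S), *and let $T\to\infty$ along a sequence. If $\lambda_T\in K_T$ and $\|\lambda_T-\lambda_0\|_T\to0$, then $\|\lambda_T-\lambda_0\|\to0$.*

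Proof. Let $\lambda_T\in O(i,m)$ with $i\leqslant T$, and write $\tau=A_i$. By (S), $\tau\leqslant T$ for large $T$. Fix $\nu\ne0$ with $\gamma(\nu)\neq0$. Since $\lambda_0\in K$, this $\nu$ belongs to some $A_j^{-1}\mathbb Z$. We claim that $\nu\tau\in\mathbb Z$ for large $T$.

By hypothesis,

$$I(h):=\frac2T\int_h^{h+T/2}\lambda_Te_\nu\,ds\to\gamma(\nu)\quad\text{uniformly in }0\leqslant h\leqslant T/2. \tag{2.2}$$

The function $\lambda_T$ has at most $2m$ monotone pieces per period, hence variation at most $2m^2$ per period. If $\tau>T/2$, integration by parts gives $I(0)=O(m^2/T)$, which tends to zero. So $\tau\leqslant T/2$ for large $T$.

Suppose that $\theta=\operatorname{dist}(\nu\tau,\mathbb Z)>0$. Then $\theta\geqslant c\tau/T$ by (S). Let $k\geqslant1$ be the integer part of $\min(T/(2\tau),1/(2\theta))$, and put $h=k\tau\leqslant T/2$. We have

$$\operatorname{dist}(\nu h,\mathbb Z)=k\theta\geqslant\min(c,1)/4,$$

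so $e_\nu(h)$ stays away from $1$. But periodicity gives $I(h)=e_\nu(h)I(0)$, which contradicts (2.2) for large $T$. This proves the claim.

Given $\varepsilon>0$, take a trigonometric polynomial $\psi$ with $\sup|\psi-\lambda_0|\leqslant\varepsilon$ whose frequencies all satisfy $\gamma(\nu)\ne0$. By the claim, $\lambda_T-\psi$ has period $\tau\leqslant T$ for large $T$. Whole periods fill at least half of $[0,T]$, so

$$\|\lambda_T-\lambda_0\|\leqslant\varepsilon+2\|\lambda_T-\psi\|_T\leqslant3\varepsilon+2\|\lambda_T-\lambda_0\|_T.\qquad∎$$

Proof of Theorem 2.1. Suppose that $\lambda_*\in K_T$ is nonrandom and $\lambda_0\leqslant\lambda_*\leqslant\lambda_0+\eta$, where $0\leqslant\eta\leqslant1$. We shall show that

$$\mathrm E\|\hat\lambda_T-\lambda_0\|_T\leqslant C(\rho+\sqrt\rho),\qquad\rho=\eta+m^2T^{-1}\log T. \tag{2.3}$$

For $\mu\in\mathcal M$ put $g_\mu=(\sqrt\mu-\sqrt{\lambda_*})^2$, so that $g_\mu\leqslant2m$, and define

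$$U_\mu=\frac12\int\log\frac\mu{\lambda_*}\,dN-\int\Big(\sqrt{\mu/\lambda_*}-1\Big)\lambda_0Y\,ds,\qquad V_\mu=\frac1{2mq}\int g_\mu(p-Y)\,ds.$$

For any bounded Borel function $f$, the process $\exp\{\int_0^tf\,dN-\int_0^t(e^f-1)\lambda_0Y\,ds\}$ is a nonnegative local martingale starting at $1$, hence a supermartingale ([4], Section VI.2). Thus $\mathrm Ee^{U_\mu}\leqslant1$. Lemma 2.3 gives $\mathrm Ee^{V_\mu}\leqslant1$.

Let $\hat\mu\in\mathcal M$ be the function assigned to $\hat\lambda_T$ by Lemma 2.2. By Jensen's inequality, $\exp(\mathrm EU_{\hat\mu})\leqslant\mathrm E\sum_\mu e^{U_\mu}\leqslant|\mathcal M|$, and likewise for $V$. Therefore

$$\mathrm EU_{\hat\mu}\leqslant Cm\log T,\qquad\mathrm EV_{\hat\mu}\leqslant Cm\log T. \tag{2.4}$$

Since $0\leqslant\lambda_*-\lambda_0\leqslant\eta$, we have the pointwise inequality

$$2\big(\sqrt{\mu/\lambda_*}-1\big)\lambda_0-(\mu-\lambda_*)\leqslant 2\sqrt{\mu\lambda_*}-\mu-\lambda_*+2\eta=2\eta-g_\mu.$$

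Together with $L(\hat\lambda_T,T)\geqslant L(\lambda_*,T)$ and $\hat\lambda_T\leqslant\hat\mu\leqslant\hat\lambda_T+3/T$, it yields

$$\begin{aligned}0&\leqslant\int\log\frac{\hat\mu}{\lambda_*}\,dN-\int(\hat\mu-\lambda_*-3/T)\,Y\,ds\\&\leqslant2U_{\hat\mu}+\int(2\eta+3/T-g_{\hat\mu})\,Y\,ds\\&=2U_{\hat\mu}+2mqV_{\hat\mu}+(2\eta+3/T)\int Y\,ds-p\int g_{\hat\mu}\,ds.\end{aligned}$$

Taking expectations and using (2.4), we obtain $\mathrm E\|g_{\hat\mu}\|_T\leqslant C\rho$. Finally,

$$|\hat\lambda_T-\lambda_0|\leqslant3/T+\eta+g_{\hat\mu}+2\sqrt{\lambda_*g_{\hat\mu}},$$

and the Cauchy–Schwarz inequality gives (2.3).

Now fix $\eta\in(0,1]$. Since $\lambda_0\in K$, the Weierstrass theorem provides a trigonometric polynomial $W$, with some period $A_j$, such that $\sup|W-\lambda_0|\leqslant\eta/3$. The polynomial $\lambda_*=W+2\eta/3$ lies between $\lambda_0+\eta/3$ and $\lambda_0+\eta$. Being strictly positive, it belongs to $K_T$ for all large $T$. Letting $T\to\infty$ and then $\eta\to0$ in (2.3) proves (i).

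Lemma 2.4 says that for each $\varepsilon>0$ there is $\delta>0$ such that, for all large $T$ and all $\lambda\in K_T$, the inequality $\|\lambda-\lambda_0\|_T\leqslant\delta$ implies $\|\lambda-\lambda_0\|\leqslant\varepsilon$. Hence (ii) follows from (i) and Markov's inequality. ∎

Remark 2.5. Condition (S) clearly holds if the list takes finitely many values. It also holds if $A_i=a_i/b_i$ with positive integers $a_i,b_i$ and $a_i\leqslant i$, because a nonzero difference $r/s-kb_i/a_i$ has modulus at least $1/(si)$ for integers $r,k$ and $s\geqslant1$. This covers $A_i=i$ and the diagonal enumeration of the positive rationals.

In fact, any countable set $\{B_1,B_2,\ldots\}$ of periods has a listing that satisfies (S). Enumerate $\bigcup_jB_j^{-1}\mathbb Z$ as $\nu_1,\nu_2,\ldots$ Choose positions $i_1<i_2<\cdots$ such that $i_k\geqslant B_k$ and $1/i_k$ does not exceed any nonzero distance from $\nu_1,\ldots,\nu_k$ to $B_k^{-1}\mathbb Z$. Put $A_{i_k}=B_k$ and fill the other positions with $B_1$. For a given $\nu_l$, the constant $c=1$ works for all but finitely many values of the period, and these are handled by decreasing $c$. The class $K$ does not depend on the listing.

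**3. Inconsistency for closely spaced periods.** We now show that (S) cannot simply be omitted from Theorem 2.1 (ii). The example satisfies the assumptions of Theorem 2.1 of [9], and also those of its almost sure version, Corollary 2.4 of [9].

THEOREM 3.1. *Let $0<\alpha<1/4$, $Y\equiv1$ and $\lambda_0(t)=1+\frac13\cos2\pi t$. There is a list of periods, with $A_1=1$ and $A_i\to1$, such that for every choice of the maximizer $\hat\lambda_T$,*

$$P\{\|\hat\lambda_T-\lambda_0\|\geqslant1/6\}\to1\quad\text{as }T\to\infty\text{ through the odd integers}.$$

Proof. Let $T$ be an odd integer. Write the points of the Poisson process $N$ in $[0,T)$ as $k_j+u_j$, with integers $k_j$ and $0\leqslant u_1<u_2<\dots<1$. Given the $u_j$, the $k_j$ are independent and uniform on $\{0,\ldots,T-1\}$. The likelihood of a function of period $1$ depends only on the $u_j$. We may therefore choose a maximizer $w$ over the members of $O(1,m)$ satisfying (2.1) as a measurable function of the $u_j$. We shall show that a small change of the period improves on $w$.

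For large $T$, apply (2.3) to the constant list $1,1,\ldots$ with $\lambda_*=\lambda_0$ and $\eta=0$. Since $\alpha<1/4$,

$$\mathrm E\int_0^1|w-\lambda_0|\,ds\leqslant Cm(T^{-1}\log T)^{1/2}=o(1/m).$$

For large $m$ the function $\log(w/\lambda_0)$ is $2m$-Lipschitz. If its modulus reaches $\delta\in(0,1]$, it is at least $\delta/2$ on an interval of length $\delta/(2m)$. The integral above is then at least $\delta(1-e^{-\delta/2})/(3m)$. Hence $\sup|w-\lambda_0|\to0$ in probability, and the event

$$G=\{\sup|w-\lambda_0|\leqslant1/30,\ N(T)>2m\}$$

has probability tending to $1$. This event depends only on the $u_j$.

On $G$ we have $1/2<w<2$. For large $m$ the truncation is thus inactive, and $w$ is a nonconstant trigonometric polynomial of degree at most $m$. Bernstein's inequality states that $\sup|f'|\leqslant2\pi m\sup|f|$ for trigonometric polynomials $f$ of period $1$ and degree at most $m$. Applied to $w-\lambda_0$, it gives

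$$|w'|\leqslant2\pi/3+2\pi m/30\leqslant m/3$$

for large $m$. Consequently the polynomial $w_r(t)=w(rt)$, of period $1/r$, satisfies (2.1) whenever $|r-1|\leqslant1/2$. Moreover,

$$D:=T\,\frac{d}{dr}L(w_r,T)\Big|_{r=1}=\sum_j(k_j+u_j)\frac{w'(u_j)}{w(u_j)}-\int_0^Ttw'(t)\,dt.$$

Since $w'$ has at most $2m$ zeros in $[0,1)$, on $G$ some $w'(u_j)$ is nonzero. Given all the other variables, at most one value of the corresponding $k_j$ makes $D$ vanish. So $P(G\cap\{D=0\})\leqslant1/T$.

On $G\cap\{D\neq0\}$, for all sufficiently small $\varepsilon>0$,

$$\max\{L(w_{1+\varepsilon},T),\,L(w_{1-\varepsilon},T)\}>L(w,T). \tag{3.1}$$

We can therefore fix nonrandom irrational numbers $\varepsilon_T\in(0,1/T)$ such that, with probability tending to $1$, both $G$ and (3.1) with $\varepsilon=\varepsilon_T$ hold. Define

$$A_1=1,\qquad A_{T-1}=(1+\varepsilon_T)^{-1},\qquad A_T=(1-\varepsilon_T)^{-1}\qquad(T=3,5,7,\ldots).$$

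On the event just described, $w_{1\pm\varepsilon_T}\in K_T$, and so no maximizer over $K_T$ belongs to $O(1,m)$. Thus $\hat\lambda_T$ has an irrational period, and its Fourier coefficient at frequency $1$ is zero. The corresponding coefficient of $\lambda_0$ is $1/6$, whence $\|\hat\lambda_T-\lambda_0\|\geqslant1/6$. ∎

Remark 3.2. The list in Theorem 3.1 violates only the separation part of (S). The growth part cannot be omitted either. Take $Y\equiv1$, $\lambda_0\equiv0$ and $A_i=4i$, for which the separation part holds. The function $\max(m^{-1},-\sin(2\pi t/A_n))$ belongs to $K_T$ and equals $m^{-1}$ on $[0,T]$. It therefore maximizes the likelihood, yet its norm $\|\cdot\|$ is at least $1/\pi$.

Remark 3.3. The sets $K_T$ need not increase with $T$, because the truncation levels move. Theorems 2.1 and 3.1 remain valid for the increasing sieve $\bigcup_{S\leqslant T}K_S$. The count in Lemma 2.2 is then multiplied by at most $m$. In the proof of Theorem 3.1, the bounds $1/2<w<2$ and the nonconstancy of $w$ rule out truncation at every level. The rest of both proofs is unchanged.
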